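# Same Noise, Exponentially Less Damage: Optimal Noise Injection against Gradient Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise that protects shared gradients can be correlated across rounds so that much of it cancels during training. For smooth nonconvex losses, the TIDE defense uses this effect to obtain an $O(\eta^2)$ stationarity floor at learning rate $\eta$ and an $O(T^{-2/3})$ rate over $T$ rounds. We propose EBB, a feedback defense that lowers the floor to $e^{-\Omega(1/\eta)}$ and improves the rate to $O(\log T/T)$. The noise in each EBB release has exactly the distribution of TIDE's, and the new rate needs no more multi-round sensitivity than TIDE reports. We prove that this rate is optimal, logarithm included. More generally, we determine the best dimension-free rate over all linear Gaussian defenses and all server algorithms, for every admissible budget on noise variance and sensitivity. A variant keeps the $O(\log T/T)$ rate under active per-sample clipping, where TIDE can fail to converge.

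## 1 Introduction

A client in federated learning keeps its data but sends its gradients, and these can be inverted to recover training samples (Zhu et al., 2019; Geiping et al., 2020). The usual defense, DPSGD, clips the gradients and adds independent Gaussian noise (Abadi et al., 2016). On smooth nonconvex losses, this slows the decay of the average squared gradient norm from $T^{-1}$ to $T^{-1/2}$.

Correlated noise recovers part of the loss. TIDE (Anonymous, 2026) adds fresh noise in each round and subtracts a moving average of earlier noise. Its main results, Theorems 4.3 and 4.4 of that paper, give an $O(\eta^2)$ floor and an $O(T^{-2/3})$ rate for exact gradients and inactive clipping. They leave open how fast a defense with the same protection can be.

We answer this question. TIDE spends a fixed amount of variance on correction in every round. EBB spends the same amount on an amplified copy of the error that remains in the server's gradient estimate. That error then shrinks geometrically, while every release stays as noisy as before.

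Our contributions are the following.

- **Exponentially Small Floor and Faster Rate.** Under TIDE's assumptions and with its per-round noise distribution, EBB has floor $e^{-\Omega(1/\eta)}$ and rate $O(\log T/T)$ (Theorem 4.3 and Corollary 4.5).
- **Exact Trade-off.** We determine, up to a factor depending only on TIDE's parameter $\beta$, the best rate allowed by given variance and sensitivity budgets (Theorems 4.4 and 4.6). The lower bound covers every admissible noise correlation and every randomized server.
- **Active Clipping.** For smooth per-sample losses, a variant attains $O(\log T/T)$ at every clipping threshold, with no bound on the gradients (Theorem 4.7).

## 2 Related Work

**Correlated Noise.** Tree aggregation and matrix factorization correlate privacy noise over time (Kairouz et al., 2021; Denisov et al., 2022; Choquette-Choo et al., 2023; Kalinin et al., 2026). TIDE with $\beta=0$ uses the anticorrelated noise of Orvieto et al. (2022). The closest analysis is that of Koloskova et al. (2023). Their theorem for gradient descent with linearly correlated noise already yields the $\eta^2$ floor for this noise. Belay et al. (2026) add dynamic clipping. These works analyze a prescribed optimizer, whereas we optimize the noise and the server jointly.

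**Feedback and Clipping.** Our correction adapts the feedback code of Schalkwijk and Kailath (1966), which repeatedly transmits the receiver's rescaled error. Exponential accuracy also arises in noise-shaping quantization (Güntürk, 2003), and Jha et al. (2021) study convex optimization over Gaussian channels. Clipping bias is discussed by Chen et al. (2020). To remove it, we combine the tracker of Clip21 (Khirirat et al., 2023) with a scale proportional to the last step, as in Arora et al. (2023) and Murata and Suzuki (2023).

**Lower Bounds.** We use the randomly rotated chains of Carmon et al. (2020) and Arjevani et al. (2023). The latter's lower bound uses noise tailored to the query point, so it does not cover injected isotropic Gaussian noise. We therefore construct a different chain.

## 3 Noise Injection and Required Defense Properties

We first describe the releases and then the criteria by which defenses are compared.

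### 3.1 Release Model

Training starts at $w_0\in\mathbb R^d$. In each later round, the server chooses $w_t$ from the earlier releases and its own randomness. Let $g_t$ be the batch average of the per-sample gradients at $w_t$, each clipped by $\Pi_a(g)=g\min\{1,a/\|g\|\}$. A *linear Gaussian defense* releases

$$y_t=g_t+n_t,\qquad n_t=\sum_{s\le t}M_{ts}\xi_s,\qquad \xi_s\overset{\rm iid}{\sim}\mathcal N(0,a^2\sigma^2I_d),$$

for $t=0,\dots,T-1$, where $M$ is a fixed lower-triangular matrix. As in TIDE's convergence analysis, we work with batch-averaged releases. We write $V=a^2d\sigma^2$.

### 3.2 Required Properties

#### 3.2.1 Convergence Condition

Progress on the loss $L$ is measured by $\bar G_T=\frac1T\sum_{t<T}\mathbb E\|\nabla L(w_t)\|^2$. For an $l$-smooth loss with initial gap $\Delta$, and for $\eta\le1/(4l)$ and $\beta\in[0,1)$, TIDE guarantees

$$\bar G_T\le\frac{4\Delta}{\eta T}+\frac{2l\eta V}{T(1-\beta^2)}+\frac{10l^2\eta^2V}{1-\beta^2}.\tag{1}$$

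#### 3.2.2 Safety Condition

Each TIDE release contains a fresh vector $\xi_t$. Its total noise is $\mathcal N(0,\theta a^2\sigma^2I_d)$, where

$$\theta=\frac{2}{1+\beta}\in(1,2].$$

To measure multi-round leakage, let $s\in\{0,1\}^T$ mark the rounds in which a sample participates. Let $S$ have independent $\mathrm{Bern}(q)$ entries, with $0<q\le1$. Define

$$\mathcal E(s)=\sup\big\{\|M^{-1}D\|_F^2:D\in\mathbb R^{T\times d},\ \|D_t\|\le s_t\big\},\qquad r(T,q)=\frac{\mathbb E\,\mathcal E(S)}{qT}.$$

The quantity $\mathcal E(s)$ is the squared sensitivity used in matrix-mechanism accounting, and DPSGD has $r=1$. If $M^{-1}$ is entrywise nonnegative, the triangle inequality gives $\mathcal E(s)=\|M^{-1}s\|^2$. Thus $r$ extends the ratio in Proposition 4.8 of the TIDE paper. The value reported there, conditionally on the warm start, satisfies

$$r_{\rm TIDE}(T,q)\ge1+\tfrac12(1-\beta)^2(T-1)+\tfrac q3(1-\beta)^2(T-1)^2.\tag{2}$$

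Given budgets $P\ge\theta$ and $R\ge1$, we call a defense *admissible* if it satisfies three conditions.

- **(S1) Fresh noise:** $M_{tt}\ge1$ for all $t$.
- **(S2) Per-round variance:** $\theta\le\sum_sM_{ts}^2\le P$ for all $t$.
- **(S3) Multi-round sensitivity:** $r(T,q)\le R$.

At $P=\theta$, every $n_t$ has exactly the distribution of TIDE's noise. Conditions (S1) and (S3) exclude vacuous schemes, such as adding $n$ in one round and $-n$ in the next.

## 4 EBB: Error-feedback By Blocks

### 4.1 The Mechanism

EBB holds the model fixed for a block of $m$ rounds. The first $p$ rounds use independent noise. The remaining rounds correct the server's estimate until its precision reaches a target $J^*$. Every round, including a correction round, counts toward $T$ and $\bar G_T$.

> **Algorithm 1: EBB (one block, at model $w$)**
>
> **Require:** an integer $p\ge1$, a target $J^*>0$, a variance cap $P\ge\theta$, a step $\gamma>0$.
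>
> 1. For $j=1,\dots,p$, the client releases $y_j=g_j+n_j$ with $n_j=\sqrt\theta\,\xi_j$.
> 2. Set $J_p=p/\theta$. The client stores $\zeta_p=\frac1p\sum_{j\le p}n_j$, and the server stores $\hat g_p=\frac1p\sum_{j\le p}y_j$.
> 3. For $j=p+1,p+2,\dots$, as long as $J_{j-1}<J^*$:
>    - Set $b_j=\sqrt{\min\{(P-1)J_{j-1},J^*\}}$, $\ J_j=J_{j-1}+(1+b_j)^2$ and $\lambda_j=(1+b_j)/J_j$.
>    - The client releases $y_j=g_j+n_j$ with $n_j=\xi_j-b_j\zeta_{j-1}$.
>    - The client sets $\zeta_j=(1-\lambda_j)\zeta_{j-1}+\lambda_jn_j$.
>    - The server sets $\hat g_j=(1-\lambda_j)\hat g_{j-1}+\lambda_jy_j$.
> 4. Let $m$ be the last index used. The server sets $w\leftarrow w-\gamma\hat g_m$.

The coefficients and $m$ are deterministic. If fewer than $m$ rounds remain, they use the noise of line 1 and make no update. The design has three useful properties.

**1. Geometric cancellation.** The state $\zeta_j$ is exactly the injected error in $\hat g_j$. Its variance falls by a factor of at least $P$ in every correction round before the last.

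**2. Matched noise.** At $P=\theta$, the correction $-b_j\zeta_{j-1}$ has per-coordinate variance $\frac{1-\beta}{1+\beta}a^2\sigma^2$. This is the variance of TIDE's correction.

**3. Low cost.** The client and the server each keep one extra vector, and each round has one release.

### 4.2 Theoretical Analysis

**Assumption 4.1 (Smoothness).** *The gradient $\nabla L$ is $l$-Lipschitz and $L(w_0)-\inf L\le\Delta$, where $l,\Delta>0$.*

**Assumption 4.2 (Unbiased Gradients).** *Batches are independent of each other and of the injected noise. Given the model $w_t$, the vector $g_t$ has mean $\nabla L(w_t)$ and total variance at most $\varsigma^2$.*

The setting of (1), with exact gradients and inactive clipping, is the case $\varsigma=0$. All proofs are in Appendix A.

#### 4.2.1 Convergence Condition

**Theorem 4.3 (Stationarity Bound, Fixed Step Size).** *Suppose Assumptions 4.1 and 4.2 hold, and let $0<\eta\le1/(4l)$. Run EBB with $P=\theta$, $p=\lfloor1/(2l\eta)\rfloor$, $J^*=\theta^p$ and $\gamma=m\eta$, so that $\eta$ is the learning rate per round. Then (S1) and (S2) hold, $r(T,q)$ is bounded uniformly in $T$, and*

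$$\bar G_T\le\frac{2\Delta}{\eta T}+4V\Big(\frac{1+\beta}{2}\Big)^{1/(2l\eta)}+12l\eta\varsigma^2.$$

For $\varsigma=0$, the quadratic floor in (1) has become exponentially small. To tune EBB to a sensitivity budget, define

$$N=\frac{VT}{l\Delta},\qquad \Lambda=1+\frac{\log(1+N)}{\log P}+\Big(\frac NR\Big)^{1/3}+\Big(\frac{qN}R\Big)^{1/2}.$$

**Theorem 4.4 (Convergence Rate with Tuned Parameters).** *Suppose Assumptions 4.1 and 4.2 hold with $\varsigma=0$. For any $P\ge\theta$, $R\ge1$ and $q\in(0,1]$, EBB with $p=\lceil8\Lambda/(1-\beta)\rceil$, $J^*=N/p$ and $\gamma=1/l$ is admissible, and*

$$\bar G_T\le\frac{40}{1-\beta}\;l\Delta\,\min\Big\{1,\frac\Lambda T\Big\}.$$

**Corollary 4.5 (Comparison with TIDE).** *In the setting of Theorem 4.4, one choice of parameters satisfies (S1), (S2) and $r(T,q)\le r_{\rm TIDE}(T,q)$ for all $q$ simultaneously, and gives*

$$\bar G_T\le\frac{C_\beta}{T}\Big[l\Delta\Big(1+\frac{\log(1+N)}{\log P}\Big)+\sqrt{l\Delta V}\Big].$$

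*Here $C_\beta$ depends only on $\beta$. The rate is $O(\log T/T)$ at TIDE's variance $P=\theta$, and $O(1/T)$ at $P=T$.*

#### 4.2.2 Optimality

**Theorem 4.6 (Lower Bound for All Defenses and Servers).** *There is $c_\beta>0$, depending only on $\beta$, with the following property. Fix $l,\Delta,V>0$ and $T,P,R,q$. Let $d$ be sufficiently large, with $a^2\sigma^2=V/d$. For every admissible defense and every randomized server, there is a loss satisfying Assumption 4.1 and $\sup\|\nabla L\|\le\sqrt{l\Delta}$ such that, with $g_t=\nabla L(w_t)$,*

$$\bar G_T\ge\mathbb E\min_{t<T}\|\nabla L(w_t)\|^2\ge c_\beta\,l\Delta\,\min\Big\{1,\frac\Lambda T\Big\}.$$

Clipping is inactive on this loss whenever $a\ge\sqrt{l\Delta}$. Every term of $\Lambda$ is therefore necessary in a bound that depends on the dimension only through $V$. Table 1 lists some consequences.

**Table 1:** Guarantees for fixed $l,\Delta,V,\beta$. Each EBB rate is optimal for its budgets.

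| Defense | Variance in units of $a^2\sigma^2$ | $r(T,q)$ | Order of $\bar G_T$ |
|---|---|---|---|
| DPSGD | $1$ | $1$ | $T^{-1/2}$ |
| TIDE | $\theta$ | $\asymp T+qT^2$ | $T^{-2/3}$ |
| EBB | $\theta$ | $\le1$ | $T^{-2/3}+\sqrt{q/T}$ |
| EBB | $\theta$ | $O(T)$, at most $r_{\rm TIDE}$ | $\log T/T$ |
| EBB | between $\theta$ and $T$ | $O(T)$, at most $r_{\rm TIDE}$ | $1/T$ |

#### 4.2.3 Active Clipping

TIDE needs its assumption on clipping, as an example in the style of Khirirat et al. (2023) shows. Take two samples with losses $\sqrt{1+w^2}\pm(a+1)w$ and start at $w_0=1$. The clipped gradients cancel everywhere, so $w_t-1$ is a centered Gaussian. Hence $\bar G_T\ge1/4$ for every $\eta$ and $T$.

We remove the assumption by changing what is clipped. Let $L=\frac1B\sum_{i=1}^BL_i$, and let $x_k$ be the model in block $k$. Start with $x_{-1}=x_0=w_0$ and $v^{(i)}_{-1}=\hat v_{-1}=0$. In block $k$, the client computes

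$$s_k=l\|x_k-x_{k-1}\|+\frac{a}{(k+1)^{2/3}},\qquad c_k^{(i)}=\Pi_a\Big(\frac a{s_k}\big(\nabla L_i(x_k)-v^{(i)}_{k-1}\big)\Big),\qquad v_k^{(i)}=v^{(i)}_{k-1}+\frac{s_k}a\,c_k^{(i)}.$$

It runs lines 1–3 of Algorithm 1 with $g_j=\frac1B\sum_ic_k^{(i)}$. The server then sets

$$\hat v_k=\hat v_{k-1}+\frac{s_k}a\,\hat g_m,\qquad x_{k+1}=x_k-\frac{\hat v_k}{2l}.$$

Each $c_k^{(i)}$ has norm at most $a$ and depends only on sample $i$ and the public history. The sensitivity accounting is thus unchanged. The price is one stored vector per sample.

**Theorem 4.7 (Convergence with Active Clipping).** *Suppose Assumption 4.1 holds and every $L_i$ is $l$-smooth. Let $G=\max_i\|\nabla L_i(w_0)\|$, which the algorithm need not know. For any $a,\sigma>0$, this variant with $p=1$ and $J^*=2Td\sigma^2$ satisfies (S1), (S2), $r(T,1)\le2+56d\sigma^2T$, and*

$$\bar G_T\le\frac1T\Big(2+\frac{\log(1+4Td\sigma^2)}{\log P}\Big)\Big(4l\Delta+8a^2+\frac{G^5}{5a^3}\Big).$$

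This sensitivity ratio grows linearly in $T$, whereas $r_{\rm TIDE}(T,1)$ grows quadratically.

#### 4.2.4 Safety Condition

TIDE's single-round reconstruction margin (its Theorem 4.6) uses only the distribution of $n_t$. With inactive clipping, it therefore holds verbatim for EBB at $P=\theta$.

**Remark 4.8 (Scope).** Neither that margin nor (S3) promises a small privacy budget over all of training. For $q<1$, the ratio $r$ is the diagnostic used in the TIDE paper, not an amplified privacy guarantee. Moreover, an observer of a whole EBB block learns the batch gradient accurately, and short windows can be more sensitive than under TIDE. This is unavoidable. By Lemma A.5, applied to windows of equal length, any dimension-free $O(\log T/T)$ guarantee forces some window of $O(\log T)$ rounds to have sensitivity $\Omega(T/\log T)$.

## 5 Conclusion

At TIDE's per-round noise distribution and multi-round sensitivity, the optimal dimension-free rate of a linear Gaussian defense is $\log T/T$. EBB attains it, has an exponentially small floor, and extends to active clipping. Our results are theoretical, and we have not tested EBB against inversion attacks. The optimal trade-off in small dimension is not addressed here.

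## A Complete Proofs

We use two standard facts. First, an $l$-smooth function satisfies the descent inequality and $\|\nabla L\|^2\le2l(L-\inf L)$. Second, if $u$ is uniform on the unit sphere of $\mathbb R^n$, then for fixed $x$ and $s>0$ (Ball, 1997, Lemma 2.2),

$$\mathbb P\big(|\langle u,x\rangle|>s\|x\|\big)\le2e^{-ns^2/2}.\tag{3}$$

### A.1 Preliminary lemmas

**Lemma A.1 (One block).** *Let $h=m-p$ in Algorithm 1.*

*(i) Conditions (S1) and (S2) hold. There is a deterministic probability vector $\omega$ with $\|\omega\|^2\le3/p$ such that $\hat g_m=\sum_j\omega_jg_j+\zeta_m$. Moreover, $\mathbb E\zeta_m=0$ and $\mathbb E\|\zeta_m\|^2\le V/J^*$.*

*(ii) If $h\ge1$, then $P^{h-1}p/\theta<J^*$. In all cases, $h\le1+\log(1+2J^*)/\log P$.*

*(iii) For all $T$ and $q$,*

$$r(T,q)\le\frac1\theta+\frac1m\Big(h+\frac{21J^*}p+7qJ^*\Big).$$

*Proof.* (i) We measure per-coordinate variances in units of $a^2\sigma^2$. The variance of $\zeta_p$ is $1/J_p$. For $j>p$, substituting $n_j$ gives

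$$\zeta_j=\frac{J_{j-1}\zeta_{j-1}+(1+b_j)\xi_j}{J_j}.$$

By induction, $\zeta_j$ is centered with variance $1/J_j$, and the loop ends with $J_m\ge J^*$. For $j>p$, the variance of $n_j$ is $1+\min\{P-1,J^*/J_{j-1}\}$. This lies in $[\min\{P,2\},P]\subseteq[\theta,P]$, because $J_{j-1}<J^*$. The diagonal entries of $M$ are $\sqrt\theta$ or $1$. Thus (S1) and (S2) hold.

The vectors $\hat g_j$ and $\zeta_j$ apply the same weights $\omega^{(j)}$ to the releases and to the noise, respectively. These weights are uniform at $j=p$, and afterwards $\omega^{(j)}=(1-\lambda_j)\omega^{(j-1)}+\lambda_je_j$ with $0<\lambda_j\le1$. Since

$$\lambda_j^2=\frac{J_j-J_{j-1}}{J_j^2}\le\frac1{J_{j-1}}-\frac1{J_j},$$

we have $\|\omega^{(j)}\|^2\le1/p+1/J_p\le3/p$ for every $j\ge p$.

(ii) If $b_j^2=J^*$, then $j=m$. Every earlier correction round therefore has $b_j^2=(P-1)J_{j-1}$, and so $J_j\ge PJ_{j-1}$. Hence $P^{h-1}J_p\le J_{m-1}<J^*$. The second claim follows from $J_p\ge1/2$.

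(iii) First, $J_m-J_p\le7J^*$. This is trivial if $h=0$. Otherwise $1/2\le J_{m-1}<J^*$, so

$$J_m\le J^*+\big(\sqrt{2J^*}+\sqrt{J^*}\big)^2\le7J^*.$$

Let $C$ be the inverse of one block's noise matrix. Its $j$th row is $e_j/\sqrt\theta$ for $j\le p$, and $e_j+b_j\omega^{(j-1)}$ for $j>p$. So $C$ is nonnegative, and

$$\|C\mathbf 1\|^2=J_m\le\frac p\theta+7J^*,\qquad\|C\|_F^2\le\frac p\theta+h+\frac3p\sum_{j>p}b_j^2\le\frac p\theta+h+\frac{21J^*}p.$$

The block contributes $q(1-q)\|C\|_F^2+q^2\|C\mathbf 1\|^2$ to $\mathbb E\,\mathcal E(S)$. This is at most $qm$ times the claimed bound. Each leftover round contributes $q/\theta$. Summing and dividing by $qT$ proves the claim. ∎

**Lemma A.2 (Descent).** *Under Assumptions 4.1 and 4.2, EBB with $\gamma\le1/l$ satisfies*

$$\bar G_T\le\frac{2m\Delta}{\gamma T}+2l\gamma\Big(\frac V{J^*}+\frac{3\varsigma^2}p\Big).$$

*If $m>T$, it also satisfies $\bar G_T\le2l\Delta$.*

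*Proof.* If $m>T$, then $\bar G_T=\|\nabla L(w_0)\|^2\le2l\Delta$, which implies both claims.

Otherwise, let $x_k$ be the model in block $k$ and let $K=\lceil T/m\rceil\le2T/m$. For the analysis, replace an unfinished last block by a full one. This changes no $w_t$ with $t<T$.

By Lemma A.1(i), given the earlier blocks, $\hat g_m$ has mean $\nabla L(x_k)$ and variance at most $v=V/J^*+3\varsigma^2/p$. As in Ghadimi and Lan (2013), the descent inequality gives

$$\mathbb EL(x_{k+1})\le\mathbb EL(x_k)-\frac\gamma2\,\mathbb E\|\nabla L(x_k)\|^2+\frac{l\gamma^2v}2.$$

Summing yields $\sum_{k<K}\mathbb E\|\nabla L(x_k)\|^2\le2\Delta/\gamma+Kl\gamma v$. Finally, $\bar G_T$ is at most $m/T$ times this sum. ∎

### A.2 Proof of Theorem 4.3

Here $p\ge2$, so $p/\theta\ge1$, and Lemma A.1(ii) gives $h\le p$. Thus $m\le2p\le1/(l\eta)$ and $\gamma\le1/l$. Lemma A.2 yields

$$\bar G_T\le\frac{2\Delta}{\eta T}+2V\theta^{-p}+12l\eta\varsigma^2,$$

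and $\theta^{-p}\le2\theta^{-1/(2l\eta)}$. The safety claims follow from parts (i) and (iii) of Lemma A.1. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

**Step 1 (admissibility).** Put $A=8/(1-\beta)\ge8$, so that $p\ge A\Lambda$. Since $2J^*\le N$, Lemma A.1(ii) gives $h\le\Lambda$. By Lemma A.1(iii) and $m\ge p$,

$$r(T,q)\le\frac1\theta+\frac hp+\frac{21N}{p^3}+\frac{7qN}{p^2}\le\frac1\theta+\frac1A+\frac{21R}{A^3}+\frac{7R}{A^2}\le\frac{1+\beta}2+\frac{4R}A\le R.$$

**Step 2 (rate).** We have $m\le A\Lambda+1+\Lambda\le10\Lambda/(1-\beta)$ and $V/J^*=pl\Delta/T$. Lemma A.2 gives $\bar G_T\le4l\Delta\min\{1,m/T\}$, which proves the theorem.

**Step 3 (the corollary).** Use the parameters for $q=1$ and $R=1+\frac12(1-\beta)^2(T-1)$. The bound in Lemma A.1(iii) increases with $q$. By Step 1 and (2), we get $r(T,q)\le R\le r_{\rm TIDE}(T,q)$ for every $q$. The rate follows from $N/R\le2V/((1-\beta)^2l\Delta)$ and $x^{1/3}\le1+x^{1/2}$. ∎

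### A.4 Proof of Theorem 4.6

We split the rounds into windows of limited sensitivity. We then construct a loss that reveals at most one hidden direction per window.

A *window* $W$ is an interval of rounds, and $W^-$ is $W$ without its last round. Let $M_W$ be the principal submatrix of $M$ on $W$. By triangularity, $M_W^{-1}$ is the corresponding submatrix of $M^{-1}$. Define the window sensitivity

$$I(W)=\max_{\alpha\in[-1,1]^W}\|M_W^{-1}\alpha\|^2,\qquad I(\emptyset)=0.$$

**Lemma A.3 (Window sensitivity).** *Every admissible defense has the following properties.*

*(i) $\|M_W^{-1}\|_{\rm op}^2\le eP^{|W|-1}$, and hence $I(W)\le e|W|P^{|W|-1}$.*

*(ii) For disjoint nonempty windows, $\sum_WI(W)\max\{q,1/|W|\}\le RT$.*

*Proof.* (i) Let $k=|W|$. The case $k=1$ follows from (S1). In general, the squared singular values of $M_W$ have product at least $1$ by (S1), and sum at most $kP$ by (S2). By the AM–GM inequality, the largest $k-1$ of them have product at most $(kP/(k-1))^{k-1}\le eP^{k-1}$. The smallest is therefore at least $1/(eP^{k-1})$.

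(ii) Choose a maximizer $\alpha^W$ and an independent random sign $\varepsilon_W$ for each window. Let $D_t=\varepsilon_WS_t\alpha_t^We_1$ for $t\in W$, and let $D_t=0$ outside the windows. Averaging over the signs removes the cross terms. Keeping only the rows in $W$ in the term belonging to $W$ gives

$$\mathcal E(S)\ge\sum_W\big\|M_W^{-1}(S_t\alpha_t^W)_{t\in W}\big\|^2.$$

The summand for $W$ has expectation

$$q^2I(W)+q(1-q)\sum_{t\in W}\|\alpha_t^WM_W^{-1}e_t\|^2\ \ge\ qI(W)\Big(q+\frac{1-q}{|W|}\Big),$$

by Cauchy–Schwarz. The last factor is at least $\max\{q,1/|W|\}$. Now apply (S3). ∎

For orthonormal $u_1,\dots,u_K\in\mathbb R^d$, write $z_j=\langle u_j,x\rangle$. Let $\pi_i$ project onto the orthogonal complement of $u_1,\dots,u_{i-1}$, and define the cone

$$\mathcal C_i=\{x:|z_i|\le\tfrac12\|\pi_ix\|\}.$$

**Lemma A.4 (Hard function).** *There are an absolute constant $C_0$, numbers $\rho>0$ and $\delta\in(0,1)$ depending only on $K$, and functions $f,f_1,\dots,f_K$, where $f_i$ depends only on $u_1,\dots,u_i$, with the following properties.*

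*(i) $f$ is $C_0$-smooth, $f(0)-\inf f\le C_0K$, and $\|\nabla f\|\le C_0\sqrt K$.*

*(ii) If $\|x\|\ge\rho$ or $z_K<2$, then $\|\nabla f(x)\|\ge1/2$.*

*(iii) If $x\in\mathcal C_i$, then $\nabla f_i(x)=\Pi_\rho(x)+\alpha u_i+v$, where $|\alpha|\le C_0$, $\|v\|\le C_0\sqrt K$ and $v\in\operatorname{span}(x,u_1,\dots,u_{i-1})$.*

*(iv) If $x\in\mathcal C_i$, and either $\|x\|>2\rho$ or $|z_j|<\delta$ for all $j>i$, then $\nabla f(x)=\nabla f_i(x)$.*

*Proof.* **Step 1 (links).** Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Fix a smooth $\psi\ge0$ that is supported in $[-2,3]$, is nondecreasing on $(-\infty,2]$, and has $\psi'\ge3$ on $[-1,2]$. For $\delta\in(0,1)$, set

$$Q_0=\|x\|^2-\sum_{j=1}^K(z_j-\delta)_+^2,\qquad Q_j=Q_0+\sum_{i<j}(5-z_i)_+^2,\qquad F=\sum_{j=1}^K\psi(z_j)\chi(Q_j).$$

Each $Q_j$ is nonnegative and $4$-smooth, so $\|\nabla Q_j\|^2\le8Q_j$. Hence each summand of $F$ has a locally Lipschitz gradient, and its value, gradient and almost-everywhere Hessian are bounded by an absolute constant.

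The $j$th summand vanishes outside the closed set $Z_j=\{z_j\le3,\ Q_j\le2\}$. On $Z_j$ we have $z_i\ge5-\sqrt2>3$ for all $i<j$, so these sets are disjoint. Near any point, at most one summand is therefore nonzero. It follows that $F$ is $C_1$-smooth, with $0\le F\le C_1$ and $\|\nabla F\|\le C_1$, where $C_1$ does not depend on $K$, $d$ or $\delta$.

**Step 2 (the function).** Fix a smooth nondecreasing $\phi$ that vanishes on $(-\infty,1]$, is constant on $[6,\infty)$, and has $\phi'\ge C_1+6$ on $[2,5]$. Let $\Phi=F+\sum_j\phi(z_j)$. For an absolute constant $C_2\ge1$, this function is $C_2$-smooth, with $0\le\Phi\le C_2K$ and $\|\nabla\Phi\|\le C_2\sqrt K$.

Set $\rho=2C_2\sqrt K$ and $\delta=1/(4\rho\sqrt K)$. Let $H\ge0$ be the Huber function with $H(0)=0$ and $\nabla H=\Pi_\rho$. Define

$$f(x)=H(x)-\chi(\|x\|/\rho)\,\Phi(x).$$

Define $f_i$ by restricting all sums to indices at most $i$, with the same $\rho$ and $\delta$. The radial cutoff has gradient $O(K^{-1/2})$ and Hessian $O(K^{-1})$. The product rule now gives (i), both for $f$ and for every $f_i$.

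**Step 3 (large gradient).** If $\|x\|\ge\rho$, the radial derivative of $f$ is at least $\rho-C_2\sqrt K\ge1$, because $\chi'\le0\le\Phi$.

Now let $\|x\|<\rho$ and $z_K<2$, and suppose that $\|\nabla f(x)\|<1/2$. In this region,

$$\nabla f=x-\sum_i\phi'(z_i)u_i-\nabla F.$$

No $z_i$ lies in $[2,5]$, since that would give $\langle\nabla f,u_i\rangle\le-1$. Let $j$ be the first index with $z_j<2$. Then $z_i>5$ for all $i<j$, so $F=\psi(z_j)\chi(Q_0)$ near $x$.

Put $x^-=x-\sum_i(z_i)_+u_i$. It satisfies $\langle x^-,u_i\rangle=\min\{z_i,0\}$, $\langle x,x^-\rangle=\|x^-\|^2$ and $\langle\nabla Q_0,x^-\rangle=2\|x^-\|^2$. Therefore

$$\langle\nabla f,x^-\rangle=\|x^-\|^2-\psi'(z_j)\chi(Q_0)\min\{z_j,0\}-2\psi(z_j)\chi'(Q_0)\|x^-\|^2\ge\|x^-\|^2.$$

So $\|x^-\|<1/2$. This gives $z_j\in(-1/2,2)$ and

$$Q_0\le\|x^-\|^2+2\delta\sum_i(z_i)_+\le\tfrac14+2\delta\rho\sqrt K<1.$$

Thus $F=\psi(z_j)$ near $x$, and $\langle\nabla f,u_j\rangle\le z_j-\psi'(z_j)<-1$. This contradiction proves (ii).

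**Step 4 (hidden directions).** In this step the $Q_j$ are those of $f_i$. For $x\in\mathcal C_i$,

$$Q_0\ge\|\pi_ix\|^2-z_i^2\ge3z_i^2.\tag{4}$$

Differentiation expresses $\nabla f_i-\Pi_\rho$ as a combination of $x,u_1,\dots,u_i$. The coefficient of $u_i$ is

$$\alpha=-\chi(\|x\|/\rho)\Big[\phi'(z_i)+\psi'(z_i)\chi(Q_i)-2(z_i-\delta)_+\sum_{j\le i}\psi(z_j)\chi'(Q_j)\Big].$$

At most one term of the last sum is nonzero. If one is, then $Q_0\le2$, and (4) gives $|z_i|<1$. Hence $\alpha=O(1)$. The remainder $v$ has norm $O(\sqrt K)$ by Step 2. Enlarging $C_0$ proves (iii).

For (iv), if $\|x\|>2\rho$, both functions equal $H$ near $x$. Otherwise, the terms $(z_j-\delta)_+$ and $\phi(z_j)$ with $j>i$ vanish near $x$. In particular, the two versions of $Q_0$ agree there. Finally, $x\notin Z_j$ for $j>i$, since membership would force $z_i>3$ and $Q_0\le2$, contrary to (4). Thus $f=f_i$ near $x$. ∎

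**Lemma A.5 (One direction per window).** *For an admissible defense, suppose the rounds are split into at most $K-1$ consecutive windows $W_1,W_2,\dots$ with*

$$I(W_i^-)\le\frac{VK}{16\,l\Delta}.$$

*Let $d$ be sufficiently large in terms of $K,T,P,V,l,\Delta$. Then for every server there is a loss satisfying Assumption 4.1 and $\sup\|\nabla L\|\le\sqrt{l\Delta}$ for which*

$$\mathbb E\min_{t<T}\|\nabla L(w_t)\|^2\ge\frac{l\Delta}{8C_0^2K}.$$

*Proof.* **Step 1 (scaling and an ideal run).** Draw a uniformly random orthonormal family $u_1,\dots,u_K$. Set

$$\epsilon^2=\frac{l\Delta}{C_0^2K},\qquad x=\frac{l(w-w_0)}{C_0\epsilon},\qquad L(w)=\frac{C_0\epsilon^2}l\,f(x).$$

Then $\nabla L(w)=\epsilon\nabla f(x)$, and Lemma A.4(i) gives the required properties of $L$. Write $x_t$ for the rescaled query in round $t$.

Define an *ideal run* with the same server, seed and noise, but with different gradients. For $t\in W_i$, it uses $g_t=\epsilon\nabla f_i(x_t)$ if $x_t\in\mathcal C_i$, and $g_t=\epsilon\Pi_\rho(x_t)$ otherwise. Up to the end of $W_i$, this run does not depend on $u_{i+1},\dots,u_K$.

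We show that, with probability tending to $1$ as $d\to\infty$, the ideal run satisfies the following for all $i$ and $t\in W_i$:

- (a) either $\|x_t\|>2\rho$, or $|\langle u_j,x_t\rangle|<\delta$ for all $j>i$;
- (b) $x_t\in\mathcal C_i$.

For (a), condition on $u_1,\dots,u_i$, the noise and the seed. Then apply (3) and a union bound.

**Step 2 (whitening).** To prove (b), fix $i$. Condition on the seed, on $u_1,\dots,u_{i-1}$, and on all $\xi_s$ preceding $W_i$. This determines the history before $W_i$. The vector $u=u_i$ remains uniform on the unit sphere of a subspace of dimension at least $d-K$.

For $t\in W_i^-$, subtract from $y_t$ both $\epsilon\Pi_\rho(x_t)$ and the contribution of the conditioned noise. Then apply $M_{W_i^-}^{-1}$ across time. This transformation is causal and invertible, and it does not involve $u$. By Lemma A.4(iii), its outputs have the form

$$\tilde y_t=\tilde\alpha_tu+\tilde v_t+\xi_t,\qquad\tilde v_t\in\mathcal V_t:=\operatorname{span}(u_1,\dots,u_{i-1},x_0,\dots,x_t).$$

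For every $t\in W_i$, the query $x_t$ and the space $\mathcal V_t$ are functions of the earlier $\tilde y_s$ alone. The quantities $\tilde\alpha_t$ and $\tilde v_t$ are functions of those $\tilde y_s$ and of $u$. On every path,

$$\sum_{t\in W_i^-}\tilde\alpha_t^2\le\epsilon^2C_0^2\,I(W_i^-)\le V/16.\tag{5}$$

By Lemmas A.3(i) and A.4(iii), we also have $\|\tilde\alpha_tu+\tilde v_t\|\le D_0$, where $D_0$ does not depend on $d$, $M$ or the server.

**Step 3 (change of measure).** Let $\nu^2=V/d$, and take $d$ large enough that $\nu^2\le1/2$. Let $\mathbb P$ be the conditional law of $(u,\tilde y)$. Define a second law $\mathbb Q$ with the same marginal for $u$. Under $\mathbb Q$, given $u$ and the past, $\tilde y_t$ is a centered Gaussian with identity covariance on $\mathcal V_t$ and, independently, covariance $\nu^2I$ on $\mathcal V_t^\perp$.

Under $\mathbb Q$ the queries are independent of $u$. Let $E$ be the event that (b) fails in $W_i$. By (3),

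$$\mathbb Q(E)\le2Te^{-(d-K)/8}.$$

Write $d\mathbb P/d\mathbb Q=\prod_tX_tY_t$, where $X_t$ and $Y_t$ are the conditional density ratios on $\mathcal V_t$ and $\mathcal V_t^\perp$.

For any vectors $y,y'$, we have $\|y\|^2/2\le\|y-y'\|^2+\|y'\|^2$. Taking $y'$ to be the mean on $\mathcal V_t$, and using $\dim\mathcal V_t\le K+T$, gives

$$X_t\le\nu^{-(K+T)}e^{D_0^2}.$$

The factor $Y_t$ compares two Gaussians of covariance $\nu^2I$ whose means are at distance at most $|\tilde\alpha_t|$. Hence $\mathbb E_{\mathbb Q}[Y_t^2\mid u,\text{past}]\le e^{\tilde\alpha_t^2/\nu^2}$. Iterated conditioning gives $\mathbb E_{\mathbb Q}\prod_tY_t^2e^{-\tilde\alpha_t^2/\nu^2}\le1$. By (5), $\mathbb E_{\mathbb Q}\prod_tY_t^2\le e^{d/16}$.

Cauchy–Schwarz now yields

$$\mathbb P(E)\le\big(\nu^{-(K+T)}e^{D_0^2}\big)^T\,e^{d/32}\,\sqrt{2T}\,e^{-(d-K)/16}.$$

The first factor is polynomial in $d$, so the bound tends to zero. A union bound over $i$ proves (b).

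**Step 4 (the real run).** For large $d$, (a) and (b) hold together with probability at least $1/2$. On this event, Lemma A.4(iv) and induction on $t$ show that the real and ideal runs coincide. Since every window has index $i<K$, (a) and Lemma A.4(ii) give $\|\nabla L(w_t)\|\ge\epsilon/2$ for all $t$.

The expected minimum, averaged over $u_1,\dots,u_K$, is therefore at least $\epsilon^2/8$. Some fixed family attains this bound. ∎

**Proof of Theorem 4.6.** **Step 1 (choosing the windows).** Let $A_\beta=1+4/\log\theta$, and set

$$\mu=\max\Big\{1,\ \frac{\log(1+N)}{A_\beta\log P},\ \Big(\frac N{16R}\Big)^{1/3},\ \Big(\frac{qN}{16R}\Big)^{1/2}\Big\},\qquad I_0=\frac N{16\mu}.$$

Since $A_\beta\ge4$, we have $\mu\ge\Lambda/(4A_\beta)$. Split the rounds greedily, closing a window as soon as $I(W)>I_0$. This produces $n$ closed windows and at most one unfinished window. All of them satisfy $I(W^-)\le I_0$.

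**Step 2 (counting them).** We claim that $n\le T/\mu$. This is clear if $\mu=1$.

The closed windows satisfy $\sum_W1/|W|\ge n^2/T$. Lemma A.3(ii) therefore gives

$$n^2\le\frac{16R\mu T^2}N,\qquad n\le\frac{16R\mu T}{qN}.$$

These bounds prove the claim when the third or the fourth term attains the maximum defining $\mu$.

If the second term attains it, then $P\ge\theta$ and $\mu\ge1$ give

$$1+N=P^{A_\beta\mu}\ge e^{4\mu}P^\mu\ge45\mu^2P^\mu\ge1+16e\mu^2P^\mu.$$

So $I_0\ge e\mu P^\mu$. By Lemma A.3(i), every closed window is longer than $\mu$, and the claim follows.

**Step 3 (conclusion).** Take $K=\lceil T/\mu\rceil+2$. There are at most $K-1$ windows, and $I_0\le VK/(16l\Delta)$. Since $K\le4\max\{1,T/\mu\}$, Lemma A.5 gives

$$\mathbb E\min_{t<T}\|\nabla L(w_t)\|^2\ge\frac{l\Delta}{32C_0^2}\min\Big\{1,\frac\mu T\Big\}.$$

The theorem follows with $c_\beta=1/(128A_\beta C_0^2)$. ∎

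### A.5 Proof of Theorem 4.7

Lemma A.1 gives the safety claims and $m\le2+\log(1+4Td\sigma^2)/\log P$. Let $K=\lceil T/m\rceil\le T$, and complete the last block as in Lemma A.2. All second moments below are finite, by induction on $k$.

**Step 1 (clipping error).** The tracker update can be written as

$$v_k^{(i)}=v_{k-1}^{(i)}+\Pi_{s_k}\big(\nabla L_i(x_k)-v_{k-1}^{(i)}\big).$$

Let $\delta_k=\max_i\|\nabla L_i(x_k)-v_k^{(i)}\|$, so that $\delta_{-1}=G$. Using $\|v-\Pi_s(v)\|=(\|v\|-s)_+$ and smoothness,

$$\delta_k\le\big(\delta_{k-1}+l\|x_k-x_{k-1}\|-s_k\big)_+=\big(\delta_{k-1}-a(k+1)^{-2/3}\big)_+.$$

Since $\sum_{j\le k}(j+1)^{-2/3}\ge(k+1)^{1/3}$, we get $\delta_k\le(G-a(k+1)^{1/3})_+$. Therefore

$$\sum_{k\ge0}\delta_k^2\le\int_0^{(G/a)^3}(G-at^{1/3})^2\,dt=\frac{G^5}{10a^3}.$$

**Step 2 (injected error).** Let $\zeta^{(j)}$ be the final noise state of block $j$. Then

$$\hat v_k-\frac1B\sum_iv_k^{(i)}=\sum_{j\le k}\frac{s_j}a\,\zeta^{(j)}.$$

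The scale $s_j$ is determined before block $j$. The vector $\zeta^{(j)}$ is centered and independent of the earlier blocks, with $\mathbb E\|\zeta^{(j)}\|^2\le a^2/(2T)$. The right side thus has second moment at most $\frac1{2T}\sum_{j\le k}\mathbb Es_j^2$. Combining this with Step 1 and $\sum_{j\ge1}j^{-4/3}\le4$ gives

$$\sum_{k<K}\mathbb E\|\hat v_k-\nabla L(x_k)\|^2\le\sum_{k<K}\mathbb Es_k^2+\frac{G^5}{5a^3}\le2l^2\sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2+8a^2+\frac{G^5}{5a^3}.\tag{6}$$

**Step 3 (descent).** Apply the descent inequality to $x_{k+1}=x_k-\hat v_k/(2l)$ and expand the inner product, as in Li et al. (2021):

$$\|\nabla L(x_k)\|^2+2l^2\|x_{k+1}-x_k\|^2\le4l\big(L(x_k)-L(x_{k+1})\big)+\|\hat v_k-\nabla L(x_k)\|^2.$$

Sum over $k<K$, take expectations and insert (6). The step-length terms cancel, leaving

$$\sum_{k<K}\mathbb E\|\nabla L(x_k)\|^2\le4l\Delta+8a^2+\frac{G^5}{5a^3}.$$

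Since $\bar G_T$ is at most $m/T$ times this sum, the theorem follows. ∎
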